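# A Short Analysis of the Auction Algorithm with Graph Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Bertsekas, Pallottino and Scutellà. On a graph with $n$ nodes and $m$ arcs, and from any initial prices satisfying complementary slackness, their auction algorithm with graph reduction solves the single origin/all destinations shortest path problem in $O(n\min\{m,n\log n\})$ time. The original proof reduces the main estimate to a combinatorial lemma of Galil and Naamad. We replace both the reduction and the lemma by one harmonic sum. We also recover the $O(n^2)$ bounds for the two modified algorithms of the same authors, and we show by an example that the bound for the unmodified algorithm is tight.

**Keywords:** shortest path, auction, graph reduction, worst-case complexity

## 1. Introduction

In this paper we revisit the complexity of the auction method for shortest paths, due to Bertsekas [1]. The method keeps a price for each node and a single path from the origin, and it uses the prices to decide whether the path should gain or lose a node. In its first form it is only pseudopolynomial. Pallottino and Scutellà [8] made it strongly polynomial by deleting arcs that are known to be useless.

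Bertsekas, Pallottino and Scutellà [2] introduced a stronger deletion rule and proved that the resulting algorithm runs in $O(n\min\{m,n\log n\})$ time, given initial prices that satisfy complementary slackness. They also gave two modifications that run in $O(n^2)$ time. Further variants were developed by Cerulli, Festa and Raiconi [3], [4]. These change the algorithm, and we know of no other proof of the bound for the unmodified one.

The difficulty is to show that the path makes only $O(n\log n)$ *failed extensions*, that is, advances that must be withdrawn before any new node has been found. In the appendix of [2], each failure is traced to a deleted arc. These arcs are converted into "succession pairs," the pairs are arranged into a staged process of insertions and removals, and a lemma of Galil and Naamad [7] is quoted to bound the number of removals.

We keep the first idea and dispense with the rest. The tree of Proposition 1 below and the three nodes that we attach to a failure come from [2] (Prop. 1 and Lemmas A.1–A.3 there), and we prove the few facts about them that we need. The new step is to count the triples directly: each covers a weight of at least 1 in a harmonic sum whose total is at most $2n\ln n$. No outside result is used. The counting problem is related to a known extremal problem for ordered graphs [9], [6], as we explain at the end of Section 3.

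Section 2 describes the algorithm and checks its output, and Section 3 proves the running time bound. These two sections contain the whole proof of the main theorem, Proposition 4. Section 4 treats the two $O(n^2)$ modifications. Section 5 gives a matching lower bound, which answers a question left open in [2].

## 2. The Algorithm and Its Validity

We are given a directed graph with $n\ge2$ nodes, $m\ge1$ arcs, no parallel arcs, real arc lengths $a_{ij}$, and origin 1. As in [2], we are also given initial *prices* $p_i$ satisfying the complementary slackness condition

$$p_i\le a_{ij}+p_j\qquad\text{for every arc }(i,j). \tag{1}$$

Such prices exist exactly when no cycle has negative length, and zero prices will do when all lengths are nonnegative. An arc is *tight* if it satisfies (1) with equality. Arithmetic operations and comparisons take unit time, and ties may be broken arbitrarily.

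The algorithm maintains the prices, a path $P$ from the origin, and a *label* $u_j$ for each node. Initially $P=(1)$, $u_1=0$, and $u_j=\infty$ for $j\ne1$. Nodes and arcs are deleted along the way, and "arc" means an arc still present unless we call it original. With its steps slightly regrouped, the iteration of [2] reads as follows.

*Iteration at the Terminal Node $i$ of $P$*

**Step 1: (Scan)** Perform this step only in the first iteration at $i$. Delete all arcs entering $i$ that are not on $P$. Then examine each arc $(i,j)$. If $u_i+a_{ij}\ge u_j$, delete it. Otherwise set $u_j:=u_i+a_{ij}$ and delete any arc that enters $j$ from a previously scanned node; we say that such an arc is *displaced* by $i$.

**Step 2: (Deletion)** If some arc leaves $i$, go to Step 3. Otherwise, if $i=1$, stop. If $i\ne1$, remove $i$ from $P$, delete it with its incoming arc, and end the iteration.

**Step 3: (Contraction)** Let $\mu_i$ be the minimum of $a_{ij}+p_j$ over the arcs leaving $i$. If $p_i<\mu_i$, set $p_i:=\mu_i$, remove $i$ from $P$ unless $i=1$, and end the iteration.

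**Step 4: (Extension)** Append to $P$ an arc $(i,j)$ attaining $\mu_i$. Stop if every original node has now been on $P$.

We may assume that *the initial prices are zero and the lengths are nonnegative*. Indeed, if $p^0$ is the initial price vector, replace $a_{ij}$, $p_i$ and $u_j$ by $a_{ij}+p^0_j-p^0_i$, $p_i-p^0_i$ and $u_j+p^0_j-p^0_1$. This changes neither the outcome of any comparison nor the shortest paths.

PROPOSITION 1. *The following hold initially and after every step.*

*(a) All arcs satisfy (1), the arcs of $P$ are tight, and unscanned nodes have price zero.*

*(b) The undeleted nodes with finite labels, together with the arcs leaving scanned nodes, form a tree $E$ directed away from 1. This tree contains $P$, and $u_j=u_i+a_{ij}$ on each of its arcs.*

PROOF. (a) A price changes only in a contraction, at a scanned node $i$. It then rises to the largest value that (1) allows, and the arc entering $i$, if any, leaves $P$. An extension appends a tight arc.

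(b) Initially $E$ is the single node 1. Step 2 removes a leaf of $E$, and Step 4 follows an arc of $E$. Consider the scan of $i$. The arc of $E$ entering $i$, if any, is on $P$ and is kept. No arc leads from $i$ to a previously scanned node, since the scan of that node deleted it. Thus the head $j$ of each examined arc is unscanned, so $j$ is either outside $E$ or a leaf off $P$. If $(i,j)$ is kept, then $j$ becomes a child of $i$, receives the required label, and is detached from its former parent. □

The proof shows also that the label of a scanned node never changes, and that an arc can leave $E$ in only two ways: by Step 2 at its head, or by being displaced while its head is unscanned.

Adding (1) along the path of $E$ from 1 to $j$ gives

$$p_1\le u_j+p_j\quad\text{for all }j\in E,\qquad\text{with equality if }j\in P. \tag{2}$$

An unscanned node has price zero, and it either lies in $E$ or has infinite label. Therefore

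$$p_1\le u_j\qquad\text{for every unscanned node }j. \tag{3}$$

Validity now follows by the usual argument for Dijkstra's method [5].

PROPOSITION 2. *When a node $j$ first enters $P$, the path $P$ is a shortest path to $j$ in the original graph, and its length is $u_j$. Hence, if the algorithm stops in Step 4, the arcs by which the nodes first entered $P$ form a shortest path tree. If it stops in Step 2, some node is unreachable from the origin.*

PROOF. An arc survives as long as both of its ends are unscanned. So Step 1 ensures that

$$u_l\le u_h+a_{hl}\quad\text{for each original arc }(h,l)\text{ with }h\text{ scanned and }l\text{ unscanned}. \tag{4}$$

Let $j\neq 1$ enter $P$ for the first time. Then $P$ has length $u_j$, which equals $p_1$ by (2). By induction, the labels of the scanned nodes are their distances from 1. Any original path from 1 to $j$ has a first unscanned node $l$, so by (4) and (3) its length is at least $u_l\ge p_1$. Thus $P$ is shortest.

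At a stop in Step 2, some node is still unscanned and $E$ consists of the origin alone. All unscanned nodes then have infinite labels, so by (4) no original arc leads from a scanned node to an unscanned one. □

## 3. The Running Time

We say that an extension *fails* if it reaches a scanned node that has no tight outgoing arc. These are the last extensions of the "failed extension cycles" of [2]. Let $f$ be their number.

PROPOSITION 3. $f\le\min\{m,\,2n\ln n\}$.

PROOF. Number the nodes $1,\dots,n$ in the order in which they are scanned, with any nodes that are never scanned coming last.

Consider a failed extension to $i$. Node $i$ last left $P$ by a contraction, which made some arc $(i,j)$ tight. Call the period from that contraction to the failed extension an *absence* of $i$. During the absence $p_i$ is constant. Moreover, as long as $(i,j)$ is present, $j$ is a child of $i$ in $E$ and so stays off $P$; hence $j$ is neither repriced nor deleted, and $(i,j)$ stays tight. Since the extension fails, some node $k$ must have displaced $(i,j)$ during the absence.

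At the displacement $j$ was unscanned, so $p_i=a_{ij}+p_j=a_{ij}$, and the label of $j$ fell below $u_i+a_{ij}$. When $i$ is back on $P$, Eq. (2) therefore gives

$$u_j<u_i+p_i=p_1 .$$

By (3), $j$ has been scanned by then. We have attached to the failure a triple $i<k<j$ such that the nodes $k,k+1,\dots,j$ were all scanned during the absence. These triples have two properties.

(i) *For failures with the same $i$, the intervals $(k,j]$ are disjoint*, because the absences of $i$ are disjoint. In particular, different failures have different arcs $(i,j)$, so $f\le m$.

(ii) *For failures with the same $j$, the intervals $[i,k)$ are disjoint*, because $i$ and $k$ are consecutive terms of the increasing sequence of parents that $j$ has in $E$, and by (i) no $i$ is repeated.

Each triple satisfies

$$1=\frac{j-k}{j-i}+\frac{k-i}{j-i}\;\le\;\sum_{k<y\le j}\frac1{y-i}\;+\sum_{i\le x<k}\frac1{j-x}.$$

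Add this inequality over all failures. A pair of nodes $x<y$ contributes its weight $1/(y-x)$ at most once to the first sums, by (i), and at most once to the second sums, by (ii). Hence

$$f\le2\sum_{1\le x<y\le n}\frac1{y-x}=2\sum_{d=1}^{n}\frac{n-d}{d}=2n\sum_{d=2}^n\frac1d\le2n\ln n. \qquad\square$$

*Accounting for the Work*

Store the arcs in doubly linked lists, with a pointer from each node to its incoming arc in $E$. The initialization and all the scans then take $O(n+m)$ time.

To bound the remaining work, cut the sequence of iterations into *rounds* after every extension that fails or reaches an unscanned node. There are at most $1+\min\{n,m\}+f$ rounds, and only the first iteration of a round can contain a scan. An extension that does not end a round is followed by another extension. So a round consists of some contractions and deletions, followed by some extensions.

In the first part of a round $P$ shrinks at each iteration, except for a contraction at the origin, which is followed at once by an extension. In the second part $P$ grows. Thus a round has at most two iterations at each node. Steps 2–4 at a node take time proportional to one plus its number of children in $E$, and after the scan $E$ gains no arcs during the round. Apart from the scan, a round therefore takes $O(n)$ time. Since $m\le n\min\{n,m\}$, the total time is

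$$O\big(n\,(\min\{n,m\}+f)\big). \tag{5}$$

In particular the algorithm terminates. Together with Propositions 2 and 3, this proves the main theorem (Props. 2 and 3 of [2]).

PROPOSITION 4. *From any initial prices satisfying (1), the auction algorithm with graph reduction stops in $O(n\min\{m,n\log n\})$ time. It finds a shortest path tree if every node is reachable from the origin, and otherwise detects that the problem is infeasible.*

We add a remark on the origin of the logarithm. Regard the arcs $(i,j)$ attached to the failures as the edges of a graph on the ordered set $\{1,\dots,n\}$. By (i) and (ii), it has no three edges $ac$, $ad$, $bd$ with $a<b<c<d$. The maximum number of edges in such a graph is known to be $\Theta(n\log n)$; see Tardos [9] and the account in [6, Section 2.1]. So the order of magnitude in our count could also be deduced from that literature. The harmonic sum gives it directly.

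## 4. Variants with Quadratic Running Time

The two modifications in [2] prevent failures by updating prices off the path. We restate them and derive their bounds from (5).

Each contraction or extension at $i$ now records an arc attaining $\mu_i$, the *candidate arc* of $i$. Call a scanned node off $P$ *stale* if its candidate arc has been deleted or is no longer tight. Consider a subtree of $E$ hanging off $P$, that is, a node off $P$ whose parent is on $P$, together with all its descendants. To *repair* the subtree, visit its nodes with children before parents. When a stale node $i$ is met, delete it if it has no children; otherwise set $p_i:=\mu_i$ and record a new candidate arc. This is the "complete connection sequence" of [2].

A repair takes time proportional to the size of the subtree. It leaves no stale node there, since an operation at a node can make only its parent stale. Like Steps 2 and 3, it preserves Proposition 1 and Eq. (4), so Proposition 2 remains true.

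*Multipath Restructuring*

In this variant, all subtrees hanging off $P$ are repaired after each iteration that contains a scan. The repairs take $O(n^2)$ time in total.

An iteration with a scan can extend $P$ only to an unscanned node. An iteration without a scan creates no stale node: it can reprice or delete only the terminal node, whose parent is on $P$, and a contraction gives that node a tight candidate arc. Hence no extension reaches a stale node, and $f=0$.

*Path Scanning*

Call a node off $P$ *ready* if it is unscanned, or if it is not stale and its candidate arc leads to a ready node. In this variant a test is made just before Step 2. If no child of $i$ attaining $\mu_i$ is ready, the subtrees of all children that are not ready are repaired, which makes every surviving child ready. Steps 3 and 4 then choose a ready child among those attaining $\mu_i$, as the analysis in [2] also presupposes.

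An extension now reaches a ready node. If that node is scanned, its candidate arc is tight and has a ready head, so the next iteration is an extension with no repair. Hence $f=0$, and within a round repairs occur only at the successive terminal nodes of the shrinking path, at most once at each.

The child that $P$ has just left is either deleted or ready, so its subtree is not repaired. The subtrees repaired in one round are therefore disjoint, and they cost $O(n)$ in all. Readiness can be recomputed in $O(n)$ time after each scan, and updated in constant time per node during repairs and contractions. As there are $O(n)$ rounds, the extra work is $O(n^2)$.

In both variants the other work is bounded by (5) with $f=0$. This gives Props. 5 and 6 of [2].

PROPOSITION 5. *From any initial prices satisfying (1), the algorithms with multipath restructuring and with path scanning find a shortest path tree, or detect infeasibility, in $O(n^2)$ time.*

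## 5. A Worst-Case Example

We return to the unmodified algorithm. Our example adapts the standard construction for the ordered graph problem above, in which two vertices are joined when their difference is a power of 2 (see [6, Section 2.1]).

Let $N$ and $L$ be positive integers with $3^L\le N$. Put $c_0=0$, and $c_t=3^t+t/(L+1)$ for $1\le t\le L$. The nodes are $v_0,\dots,v_{3N}$ and $w_0,\dots,w_{3N-1}$, and the origin is $v_0$. For $0\le i<3N$ there are arcs

$$(v_i,v_{i+1})\text{ of length }1,\qquad (v_i,w_i)\text{ of length }0,\qquad e_{i,t}=(w_i,v_{i+3^t})\text{ of length }c_t,$$

where $1\le t\le L$ and $i+3^t\le3N$. Thus $n=6N+1$ and $m=\Theta(NL)$, and both $v_i$ and $w_i$ are at distance $i$ from the origin.

PROPOSITION 6. *On this graph, with zero initial prices and any tie-breaking, the algorithm of Section 2 makes at least $NL$ failed extensions and at least $N^2L$ iterations.*

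PROOF. Call the price of the origin the *level*. It never decreases. By (2) and Proposition 2, each node first enters $P$ when the level equals its distance, so the run ends at level $3N$.

Node $v_j$ is offered the label $j+t/(L+1)$ by $w_{j-3^t}$ at level $j-3^t$, for each $t$ for which that node exists. It is finally offered $j$ by $v_{j-1}$ at level $j-1$. Each offer improves on the earlier ones. Consequently $e_{i,t}$ enters $E$ at the scan of $w_i$ and is displaced at level $i+2\cdot3^{t-1}$. Until then its head has price zero.

Fix $i$ with $N\le i<2N$. It follows that at level $i+c_t$, once $w_i$ has been scanned, the arcs leaving $w_i$ are exactly the $e_{i,s}$ with $s>t$. We claim that for $t=0,\dots,L$ there is an iteration at $w_i$ at level $i+c_t$. For $t=0$ it is the scan. Suppose the claim holds for some $t<L$. By (2), the price of $w_i$ is then $c_t$, so the iteration is a contraction that raises it to $c_{t+1}$. By (2) again, the level cannot pass $i+c_{t+1}<3N$ until $w_i$ returns to $P$. So $w_i$ does return, and it does so at level $i+c_{t+1}$. This proves the claim. Each of these returns is a failed extension, because every remaining arc out of $w_i$ is longer than its price.

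The $NL$ levels $i+c_t$, with $N\le i<2N$ and $1\le t\le L$, are distinct. The level changes only when $P$ consists of the origin, and reaching $w_i$ from there takes more than $N$ extensions. Hence there are at least $N^2L$ iterations. □

As $L$ ranges from 1 to $\lfloor\log_3N\rfloor$, we obtain a running time of $\Omega(nm)$ with $m$ of any order from $n$ to $n\log n$. For denser graphs, take the largest $L$ and add any number of the $\Theta(n^2)$ arcs $(v_j,v_i)$ with $j>i$, each of length 1. Each of these is deleted before its tail is scanned, so the sequence of iterations is unchanged. The bounds of Propositions 3 and 4 are therefore tight, up to constant factors, for $m$ of every order between $n$ and $n^2$.
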